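# A short correctness proof for the 2-DNB queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a simpler proof that the shared queue of Chan, Chi, Hadzilacos and Toueg [3] is linearizable and differentiated 2-nonblocking. The algorithm is unchanged, and so is the model: finitely many asynchronous, crash-prone processes use atomic registers and compare&swap objects, and allocated memory is not reused. One induction on the successful attempts to update the queue covers both enqueues and dequeues. Linearizability then reduces to the case of one producer and one consumer, and liveness follows by applying one counting lemma twice.

## 1 Introduction

We revisit the main theorem of [3], which says that a certain queue algorithm is linearizable and has the following progress property. If an enqueuer runs forever without finishing its operation, then two other processes each finish infinitely many enqueues, and the same holds for dequeues. We prove this theorem directly from the code, in the original model (Section 2), using no earlier result. Below we recall its context and explain where the simplification comes from.

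### 1.1 Background

A wait-free object lets every non-faulty process make progress [6], whereas a non-blocking object promises progress to only one. The $k$-nonblocking conditions lie between these extremes [1, 2]. They count processes without regard to what those processes do, so a $k$-nonblocking queue may serve its producers forever and starve all its consumers.

Chan et al. [3] excluded this by requiring progress separately for each operation type, and called the requirement *differentiated $k$-nonblocking* ($k$-DNB). They obtained a 2-DNB queue by adding a help mechanism to a linked list in the style of Michael and Scott [9]. Helping is what makes the algorithm delicate: several processes may work on the same operation, which must nevertheless take effect only once.

### 1.2 The original proof

The only earlier proof that we know of is the one in [3]. Its linearizability argument rests on seven lemmas. These establish four structural invariants of the list and three properties of its flags. They also show that neither an enqueue nor a dequeue takes effect twice, by two separate case analyses on the timing of competing processes. Its liveness argument first shows that each operation type is non-blocking, and then strengthens this to 2-nonblocking for each type.

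### 1.3 A simpler proof

We organize the proof around the sequence of attempts that *win*, that is, succeed in the compare&swap that appends a node or updates the head. Each winner starts after the previous win. By the time it checks whether its request has already been handled, the requests of all earlier winners are marked as handled. This gives three savings.

1. **One induction serves both ends of the queue.** It orders the winners, shows that no request wins twice, and determines the shape of the list (Lemma 3). Both timing analyses disappear.
2. **All dequeues are linearized by one rule**, at the moment their winner reads the tail. The winners then act as a single consumer. That the head never passes the tail becomes a consequence of the proof, and needs no invariant of its own.
3. **One lemma yields both progressing processes.** A process that fails infinitely often forces another to complete infinitely many operations (Lemma 6). We apply this to a stuck process, and then to the process that it yields.

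### 1.4 Related work

Several ingredients come from [3]: the linearization points of enqueues and of dequeues that find the queue empty, the bound of two wins per operation, and the idea that a process that progresses alone must eventually read a stuck process's call for help. Hadzilacos, Thiessen and Toueg [5] use the dequeuers' way of passing on responses in a different algorithm, with a similar at-most-once argument. Viewing successful attempts as sequential blocks is in the spirit of Groves's reduction proof for the Michael–Scott queue [4], although we do not reorder steps. Charging failures to the successes of other processes is a standard technique, formalized by Hoffmann, Marmar and Shao [8].

## 2 Model sketch

There are finitely many asynchronous processes, any of which may crash. Each performs one operation at a time, and may perform operations of both types. They share atomic registers and compare&swap (CAS) objects. The operation $X.\mathrm{CAS}(u,w)$ sets $X$ to $w$ and returns true if $X=u$; otherwise it only returns false. An allocation returns an object that has never been used before.

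A sequential queue is initially empty. ENQUEUE($v$) appends the integer $v$ and returns **done**. DEQUEUE removes and returns the oldest element, or returns $\bot$ if there is none. The symbols $\bot$, NULL, **done** and **failed** are distinct and are not integers.

An implementation is *linearizable* [7] if, in every execution, we can assign a point to every completed operation and to some pending ones so that two conditions hold. Each point lies within its operation's interval, and running these operations sequentially in the order of their points gives each completed operation its actual response.

An operation is *stuck* if its process takes infinitely many steps in it.

**Definition 1** ([3]). An implementation is *$k$-DNB* if, for each operation type $T$, every execution with a stuck operation of type $T$ has at least $k$ processes that each complete infinitely many operations of type $T$.

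## 3 The 2-DNB queue and its proof

### 3.1 Description of the algorithm

**Data structures.** We identify objects with pointers to them. A *node* consists of registers *value* and *flag* and a CAS object *next*. A *location* is a register that receives the response of a dequeue. Initially there is a node $x_0$ with *next* = NULL and *flag* = 1, and a location $a_0$ holding a non-NULL value. The shared variables are:

- *Tail*, a CAS object holding a node, initially $x_0$;
- *Head*, a CAS object holding a triple ⟨*ptr*, *value*, *addr*⟩, initially $\langle x_0,v_0,a_0\rangle$ for an arbitrary integer $v_0$;
- the announcement registers *AnnE* and *AnnD*, initially $x_0$ and $a_0$.

**The operations.** An operation first tries at most once to help the latest announced operation of its type. It then works for itself until it succeeds, and announces itself after each failure. The code is Algorithm 1 of [3] with shorter variable names. We keep its line numbers and omit the lines that only close a block.

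```
 1  procedure ENQUEUE(v)
 2     s := AnnE.read()
 3     TRYTOENQUEUE(s)
 4     r := a new node
 5     r.value.write(v)
 6     r.next.write(NULL)
 7     r.flag.write(0)
 8     while TRYTOENQUEUE(r) = failed do
 9        AnnE.write(r)
11     return done

13  procedure DEQUEUE()
14     s := AnnD.read()
15     if s.read() = NULL then
16        TRYTODEQUEUE(s)
18     r := a new location
19     r.write(NULL)
20     repeat
21        u := TRYTODEQUEUE(r)
22        if u = failed then
23           AnnD.write(r)
25     until u ≠ failed
26     return u

28  procedure TRYTOENQUEUE(r)
29     tail := Tail.read()
30     nxt := tail.next.read()
31     if r.flag.read() = 1 then
32        tail := Tail.read()
33        nxt := tail.next.read()
34        if nxt ≠ NULL then
35           nxt.flag.write(1)
36           Tail.CAS(tail, nxt)
38        return done
40     if nxt ≠ NULL then
41        nxt.flag.write(1)
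42        Tail.CAS(tail, nxt)
43     else
44        if tail.next.CAS(NULL, r) then
45           r.flag.write(1)
46           Tail.CAS(tail, r)
47           return done
50     return failed

52  procedure TRYTODEQUEUE(r)
53     head := Head.read()
54     tail := Tail.read()
55     head.addr.write(head.value)
56     if r.read() ≠ NULL then
57        return r.read()
59     if head.ptr = tail then
60        if Head.CAS(head, ⟨head.ptr, ⊥, r⟩) then
61           return ⊥
63     else
64        nxt := head.ptr.next.read()
65        v := nxt.value.read()
66        if Head.CAS(head, ⟨nxt, v, r⟩) then
67           return v
70     return failed
```

Line 65 follows a *next* pointer without checking it. We regard a process that finds this pointer NULL as crashed, and show after Theorem 5 that this never happens.

### 3.2 The sequence of winners

Fix an execution, finite or infinite. The following terms let us discuss the two operation types together.

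| Term | Enqueues | Dequeues |
|---|---|---|
| a *request* | a node | a location |
| an *attempt for $r$* | a call TRYTOENQUEUE($r$) | a call TRYTODEQUEUE($r$) |
| the *cursor* | *Tail* | *Head.addr* |
| $r$ is *marked* | $r$.*flag* = 1 | $r$ holds a non-NULL value |
| an attempt's *test* | line 31 | line 56 |
| a *win* | a successful CAS on line 44 | a successful CAS on line 60 or 66 |

An operation *owns* the request that it allocates. A request is private until it has been initialized (lines 5–7 or 19), and we consider it only from then on.

An attempt starts by reading the cursor, and we say that it *sees* the request found there. An attempt that returns does exactly one of three things: it finds its own request marked at its test, it wins, or it *fails* (returns **failed**).

Fix an operation type, and number its wins $1,2,\dots$ in order of occurrence. Let $W_i$ be the attempt that performs win $i$, and let $r_i$ be the request that $W_i$ is for. Let $r_0$ be the initial request, $x_0$ or $a_0$.

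**Observation 2.**

(a) *A marked request stays marked. A next field is changed only by a win, and at most once.*

(b) *The request that an attempt sees is marked by the time of that attempt's test.*

(c) *A request other than $r_0$ is neither marked nor in the cursor until some attempt for it wins.*

*Proof.* (a) Attempts write only 1 into flags. Into locations they write only copies of *Head.value*, which is never NULL. Only line 44 changes a *next* field, and it changes it from NULL to a node.

(b) For dequeues this is line 55. For enqueues, $x_0$ is marked initially, and each CAS on *Tail* directly follows a line that marks the node it would install.

(c) Lines 35–36, 41–42 and 45–46 mark and install only nodes that are already in a *next* field, where a win has put them. *Head.addr* changes only at a win, to the winner's request, and line 55 marks only a location read from *Head.addr*. ∎

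**Lemma 3.** *For each operation type:*

(a) *$W_i$ sees $r_{i-1}$ and, if $i>1$, starts after win $i-1$.*

(b) *The requests $r_0,r_1,\dots$ are distinct.*

(c) *The cursor starts at $r_0$ and changes only by moving from some $r_{i-1}$ to $r_i$.*

*Proof.* We prove (a) and (b) together by induction. Suppose that $W_i$ exists, that (a) holds for the earlier winners, and that $r_0,\dots,r_{i-1}$ are distinct.

First, $W_i$ sees $r_{i-1}$. For dequeues, its CAS succeeds, so the triple it read equals the value of *Head* just before win $i$, whose *addr* is $r_{i-1}$. For enqueues, it sees one of $r_0,\dots,r_{i-1}$ by Observation 2(c), and its CAS finds that node's *next* field NULL. The earlier winners have filled the *next* fields of $r_0,\dots,r_{i-2}$, so the node is $r_{i-1}$.

If $i>1$, then by distinctness $r_{i-1}\ne r_0$ and the first win for $r_{i-1}$ is win $i-1$. By Observation 2(c), $W_i$ starts after that win. This proves (a).

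It follows that the tests of $W_1,\dots,W_i$ occur in this order. These attempts see $r_0,\dots,r_{i-1}$, so by Observation 2(a,b) all these requests are marked at the test of $W_i$. That test finds $r_i$ unmarked, so $r_i$ is none of them. This proves (b).

Part (c) is immediate for dequeues. For enqueues, (a) shows that win $i$ sets $r_{i-1}$.*next* to $r_i$. The arguments of every CAS on *Tail* are a node and the non-NULL content of its *next* field, so they have the form $(r_{i-1},r_i)$. ∎

We say that the cursor has *reached* $r$ if it holds $r$ or did so earlier.

**Lemma 4.** *When an attempt for $r$ returns without failing, the cursor has reached $r$.*

*Proof.* Assume $r\ne r_0$, since otherwise there is nothing to prove. The attempt wins or finds $r$ marked. By Observation 2(c), $r=r_i$ for some $i$, and win $i$ has occurred by that step. For dequeues, this win puts $r_i$ in the cursor.

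For enqueues, *Tail* has by then reached $r_{i-1}$, because $W_i$ saw it. So by Lemma 3(c), after any later *Tail*.CAS$(r_{i-1},r_i)$, successful or not, *Tail* has reached $r_i$. If the attempt wins, it applies this CAS on line 46. If it finds $r$ marked, then on line 32 it reads either $r_{i-1}$, in which case it applies this CAS on line 36, or some $r_j$ with $j\ge i$. ∎

### 3.3 Proof of linearizability

In this section we write $x_i$ for the request $r_i$ of the enqueue type. We write $a_i$ and $D_i$ for $r_i$ and $W_i$ of the dequeue type. *Triple $i$* is the triple that $D_i$ installs in *Head*, and $v_i$ is its *value*. Triple 0 is the initial one.

**Theorem 5.** *The algorithm is a linearizable queue.*

*Proof.* For $i\ge1$, assign points as follows:

- the owner of $x_i$ gets the step, if any, that moves *Tail* to $x_i$;
- the owner of $a_i$ gets the step in which $D_i$ reads *Tail* (line 54).

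By Lemma 3, no operation gets two points. A point comes after the request is allocated, hence after its owner is invoked. When an operation completes, the cursor has reached its request by Lemma 4, so its point exists and has passed.

If the owner of $a_i$ completes, it returns $v_i$. Indeed, its last attempt either is $D_i$, or returns on line 57 a value that line 55 copied from a triple with *addr* $=a_i$. By Lemma 3(b), triple $i$ is the only such triple.

Now run the operations on a sequential queue, each at its point. By Lemma 3(c), whenever *Tail* $=x_t$, this run has inserted exactly the values of $x_1,\dots,x_t$, in that order. By Lemma 3(a), its $i$th dequeue is the owner of $a_i$. Let $h_i$ be the number of elements that its first $i$ dequeues remove. We show by induction that triple $i$ has *ptr* $=x_{h_i}$ and, for $i\ge1$, that the $i$th dequeue of the run returns $v_i$.

This holds for $i=0$. Let $i\ge1$ and $h=h_{i-1}$. The attempt $D_i$ reads triple $i-1$, whose *ptr* is $x_h$, and then reads some $x_t$ from *Tail*. Just before this second read, the run has inserted $t$ elements and removed $h$. Hence $h\le t$, and the sequential queue holds the values of $x_{h+1},\dots,x_t$. Since the nodes are distinct, line 59 checks exactly whether $h=t$.

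- If $h=t$, the sequential dequeue returns $\bot$ and $h_i=h$. The attempt $D_i$ installs $\langle x_h,\bot,a_i\rangle$.
- If $h<t$, the sequential dequeue returns the value $v$ of $x_{h+1}$ and $h_i=h+1$. Since *Tail* has passed $x_h$, we have $x_h$.*next* $=x_{h+1}$, so $D_i$ installs $\langle x_{h+1},v,a_i\rangle$.

This completes the induction. Every completed operation therefore has the same response in the execution and in the sequential run. ∎

It also follows that line 65 is safe. Any attempt that reads triple $i$ goes on to read some $x_t$ from *Tail* with $t\ge h_i$, because the run has already removed $h_i$ elements. If it gets to line 64, then $t>h_i$, so $x_{h_i}$.*next* is not NULL.

### 3.4 Proof of liveness

Fix an operation type. All operations, attempts and wins in this section are of that type.

**Lemma 6.** *If a process $p$ fails infinitely many attempts, then some other process wins infinitely often and completes infinitely many operations.*

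*Proof.* Let $A$ be a failed attempt of $p$, and let $r_j$ be the request that it sees. It fails because it finds $r_j$.*next* non-NULL (line 30 or 44), or because *Head* has changed since line 53. In either case win $j+1$ occurs before $A$ returns. When $A$ started, the cursor had not reached $r_{j+1}$, so by Lemma 4, $W_{j+1}$ had not returned. The distinct attempts $A$ and $W_{j+1}$ thus overlap, and $W_{j+1}$ belongs to another process. Charge $A$ to win $j+1$.

At most two failed attempts of $p$ are charged to this win. For dequeues, the cursor is past $r_j$ once the first returns. For enqueues, a second one reads $r_{j+1}$ on line 30 and applies *Tail*.CAS$(r_j,r_{j+1})$ on line 42, after which the cursor is past $r_j$.

So the other processes win infinitely often, and since there are finitely many of them, one of them does. An operation wins at most twice: once while helping, and once in the last iteration of its loop. That process therefore invokes, and hence completes, infinitely many operations. ∎

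**Theorem 7.** *The algorithm is 2-DNB.*

*Proof.* Suppose that some operation is stuck. Attempts contain no loops, so every stuck operation fails infinitely many attempts for its own request and announces that request infinitely often. By Lemma 6, some process $p$ wins infinitely often and completes infinitely many operations. Assume, for contradiction, that no other process completes infinitely many.

By Lemma 6 again, $p$ fails only finitely many attempts, so it announces only finitely often. The other processes invoke only finitely many operations. Hence the operations that are not stuck make finitely many announcements in total. From some time on, therefore, the announcement register always holds the request of a stuck operation.

Take an operation that $p$ invokes after this time and after its last failure. On line 2 or 14 it reads the request $r$ of a stuck operation. Since $p$ no longer fails, it either finds $r$ marked (line 15, 31 or 56) or wins for $r$. In the second case $r=r_i$ for some $i$. There are infinitely many wins, so $W_{i+1}$ exists, and it sees $r$ by Lemma 3(a). By Observation 2(b), $r$ becomes marked in this case too.

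Once $r$ is marked, its owner's next attempt finds the mark and does not fail. The owner then completes, contradicting that it is stuck. ∎

Theorems 5 and 7 together give the main theorem of [3].

**Corollary 8.** *In the model of Section 2, the algorithm is a linearizable 2-DNB implementation of a queue.*
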